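\documentclass[draftclsnofoot,onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,mathtools,bm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bZ}{\bm Z}
\newcommand{\bY}{\bm Y}
\newcommand{\bX}{\bm X}
\newcommand{\ind}{\mathbb I}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}
\title{Optimally Controlled Restless Bandits - Arbitrary Limit Laws in the Size Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Moran and Ni\~no-Mora showed that a finite-horizon system of weakly coupled restless bandits concentrates exponentially fast, as its size $h$ grows, under any Lipschitz family of policies. We ask what the process converges to under an optimal policy. We prove that it can converge to anything, even in Whittle's original model with two actions and one budget. There is a single restless bandit with one real reward parameter such that every probability law on $[0,1]^d$ is, for some parameter value, the limit law of $d$ fixed activation fractions. This limit is shared by all policies with suboptimality $O(h^{-1-\eta})$, for a prescribed $\eta>0$. For bandits with rational data, the laws that arise are exactly the limit-computable ones. The optimal process may also have no limit, or approach a constant more slowly than any computable rate, and deciding whether it converges to a constant is $\Pi^0_3$-complete. Finally, we give a bandit in which every policy with a deterministic limit has suboptimality $\Omega(h^{-1/2})$, so that no correction around a single fluid trajectory improves the order of the basic fluid guarantee.
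\end{abstract}

\section{Introduction}\label{sec:intro}
\subsection{Overview and Motivation}

A restless multi-armed bandit (RMAB) \cite{Whi88} is a collection of two-action Markov decision processes, a fixed number of which must be active at each time. Finding an optimal policy is PSPACE-hard \cite{PT99}. Since \cite{WW90}, much of the theory has therefore let the number of processes grow in proportion to a parameter $h$, and has looked for policies that become optimal as $h\to\infty$.

For a finite horizon, the usual method is to solve a linear programming (LP) relaxation and steer the system along its solution. The suboptimality per process is then $O(h^{-1/2})$ in general \cite{BS20,GGY23}. Under non-degeneracy conditions it is $O(1/h)$, or even exponentially small \cite{ZF21,GGY23,BZ23,GGY24}. If the LP solution is unique, a Gaussian correction gives $\widetilde O(1/h)$ without non-degeneracy \cite{YWY24}. All of these policies make the empirical state--action process asymptotically deterministic.

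Fu, Moran and Ni\~no-Mora \cite{FMN26} made this process the object of study. Their model, \emph{weakly coupled gangs} (WCGs), extends the RMAB to several actions and constraints. They show that the process concentrates exponentially fast in $h$, which they call the \emph{size dimension}, under every \emph{Lipschitz-limit} policy family. They then judge a family by comparing its deterministic trajectory with the optimum.

This raises a question about the benchmark itself. \emph{Does the optimally controlled process have a trajectory, and if not, which limits can it have?} One might expect a short list of possibilities. The processes move independently, there is no common noise, the horizon is finite, and the limiting problem is a linear program. We show that no such list exists, and we determine exactly which limit laws occur for given activation fractions.

\subsection{Main Results and Roadmap}

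Under an optimal policy, the process approaches the \emph{set} of LP solutions exponentially fast in probability (Proposition~\ref{prop:face}). Our results concern its behaviour inside this set. They hold for the standard RMAB, with transition probabilities in $\{0,\frac12,1\}$.

\begin{enumerate}[label=(\arabic*)]
\item Every probability law on $[0,1]^d$ is the limit law of $d$ activation fractions, simultaneously for all policy families with suboptimality $O(h^{-1-\eta})$. One RMAB with one real reward parameter produces all of these laws (Theorem~\ref{thm:all}). With rational data, a law occurs if and only if it is limit-computable (Theorem~\ref{thm:rational}).
\item With rational data, the optimal process can have every law as a subsequential limit. It can also converge to a constant more slowly than any computable rate. Whether it converges to a constant is undecidable, and is complete for the level $\Pi^0_3$ of the arithmetical hierarchy (Theorem~\ref{thm:wild}).
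\item A dense set of laws can already be imposed on all families with suboptimality $o(h^{-1/2})$. In particular, there is an RMAB in which every concentrating family, and so every Lipschitz-limit family, has suboptimality $\Omega(h^{-1/2})$ (Theorem~\ref{thm:price}).
\end{enumerate}

The proofs rest on one observation. Budget constraints produce convex losses, which seems to limit what a controller can be made to do. However, the controller can be given a choice that changes the \emph{joint} law of several random counts and none of their marginal laws. A convex loss can be the sum of a separable term and an arbitrary small perturbation. The separable term then has a fixed mean, and the perturbation alone decides the optimal choice. We use this to make the controller solve Diophantine equations.

\subsection{Relations to the Literature}

Besides \cite{FMN26}, the closest work is that of Yan, Wang and Ying \cite{YWY24}. For an RMAB with a unique LP solution, they prove that an optimal policy stays within $\widetilde O(h^{-1/2})$ of that solution, and they derive their $\widetilde O(1/h)$ guarantee from this. Proposition~\ref{prop:face} is a routine set-valued version of their proximity result. They note that the guarantee may fail without uniqueness. Their $\Omega(h^{-1/2})$ lower bound covers policies that respond in a Lipschitz way to deviations from an LP solution, a class that their own policy escapes. Theorem~\ref{thm:price} covers every policy with a deterministic limit, including theirs, whichever LP solution it uses.

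For controlled diffusions, Lacker \cite[Theorems 2.11 and 2.12]{Lac17} proved that limits of near-optimal empirical measures are supported on the mean-field optimizers. He also proved that each law on the optimizers is the limit for \emph{some} sequence of controls with vanishing suboptimality. We ask which laws are the limit for \emph{every} sufficiently good sequence, including the optimal one. Gast and Gaujal \cite{GG09} proved convergence of optimal values in discrete time, and remarked that the optimal feedback need not be continuous. In mean-field games, the large-population limit can make a fair choice between two symmetric trajectories \cite{DF20}. To our knowledge, the possible limit laws under optimal control have not been characterized before.

The idea of describing limit objects by a computability condition comes from symbolic dynamics and statistical mechanics. Examples are the entropies of shifts of finite type \cite{HM10}, the limit measures of cellular automata \cite{HS18}, and zero-temperature limits of Gibbs measures \cite{CH10,GST23}. Those systems have unbounded time or a spatial lattice on which to run a Turing machine. Ours has a fixed horizon and exchangeable processes, so we use the solution of Hilbert's tenth problem \cite{Mat93}. Jeroslow \cite{Jer73} used it for integer programs with quadratic constraints. Here all constraints and rewards are linear, and multiplication comes from independence.

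Section~\ref{sec:model} fixes the model, and Section~\ref{sec:limits} states the theorems. Section~\ref{sec:coins} describes the constructions behind them, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{The Problem}\label{sec:model}

We write $\bbN_0$ and $\bbN_+$ for the non-negative and the positive integers, $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$ and $x^+=\max\{x,0\}$. The norm $\norm{\cdot}$ is the maximum norm. The Wasserstein-1 distance $W$ on Borel probability laws on $[0,1]^d$ metrizes weak convergence. The letters $C,c$ denote positive constants that do not depend on $h$ and may change from line to line.

A \emph{rational law} has finitely many atoms, with rational coordinates and rational weights. A law is \emph{limit-computable} if it is the weak limit of a computable sequence of rational laws. No rate of convergence is required.

\subsection{System Model}

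We use the model of \cite{FMN26}. Gang $i\in[I]$ has $hN_i^0$ bandit processes. They share a finite state space $\bm S_i$, a finite action space $\bm A_i$, transition probabilities $p_i(s,a,s')$ and rewards $r_i(s,a)\ge0$. Initially $hy^0_{i,s}$ of them are in state $s$, for fixed integers $y^0_{i,s}$. Given the actions, the processes move independently. The actions must satisfy
\begin{equation}\label{eq:wcg}
\sum_{i\in[I]}\sum_{n\in[hN_i^0]}f_{i,\ell}\bigl(s_{i,n}(t),a_{i,n}(t)\bigr)\le0,\qquad \ell\in[L],\ t\in[T]_0 .
\end{equation}
The system is an \emph{RMAB} if $\bm A_i=\{0,1\}$ for all $i$ and \eqref{eq:wcg} says that exactly $Mh$ processes take action $1$ at each time, where $M\le\sum_iN_i^0$ is a fixed positive integer. It is \emph{rational} if its transition probabilities and rewards are rational. Gangs can be merged by taking the disjoint union of their state spaces, so our examples are also RMABs with identical processes.

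A WCG is of \emph{resource allocation type} if each state has an action that minimizes all the $f_{i,\ell}$ at once, and using these actions always satisfies \eqref{eq:wcg}. This is the setting of the algorithm in \cite{FMN26}.

Policies may be randomized and may depend on the history. A \emph{policy family} $\varphi$ consists of one policy for each $h\in\bbN_+$. Let $\Gamma^{\varphi,h}$ be the expected total reward over $t\in[T]_0$, divided by $h$, and let $\Gamma^{*,h}$ be its maximum over policies. The \emph{suboptimality} is
\[
\Delta^{\varphi,h}=\Gamma^{*,h}-\Gamma^{\varphi,h}.
\]
It is measured against the true optimum, and not against the LP bound. A family is \emph{optimal} if $\Delta^{\varphi,h}=0$ for all $h$.

\section{Limits of the Optimal Process in Size Dimension}\label{sec:limits}

\subsection{Asymptotic Regime}

Let $Z^{\varphi,h}_{i,s,a}(t)$ be the number of processes of gang $i$ that are in state $s$ and take action $a$ at time $t$, divided by $h$. Let $\bZ^{\varphi,h}$ collect these variables over all $(i,s,a,t)$. Its mean is feasible for the LP relaxation
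\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{\bm z\ge0}\quad&\sum_{t,i,s,a}r_i(s,a)z_{i,s,a}(t)\\
\text{subject to}\quad&\sum_az_{i,s,a}(0)=y^0_{i,s},\qquad \sum_{i,s,a}f_{i,\ell}(s,a)z_{i,s,a}(t)\le0,\\
&\sum_az_{i,s,a}(t+1)=\sum_{s',a'}z_{i,s',a'}(t)p_i(s',a',s).
\end{aligned}
\end{equation}
Denote its set of optimal solutions by $\mathcal Z^*$.

We call a family \emph{concentrating} if $\bZ^{\varphi,h}-\bbE\bZ^{\varphi,h}\to0$ in probability. Lipschitz-limit families are concentrating by \cite{FMN26}. Here we refer to the revised version of that paper, in which the Lipschitz constant is uniform in $h$. Optimal families need not be Lipschitz, but they satisfy the following weaker statement.

\begin{proposition}\label{prop:face}
For an RMAB, or a WCG of resource allocation type, there are $C,c>0$ such that every optimal family $\varphi$ satisfies
\[
\bbP\bigl\{\operatorname{dist}(\bZ^{\varphi,h},\mathcal Z^*)>\epsilon\bigr\}\le Ce^{-c\epsilon^2h}\qquad\text{for all }h\in\bbN_+,\ \epsilon>0 .
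\]
\end{proposition}
Appendix~\ref{app:face} contains the proof.

This settles our question when $\mathcal Z^*$ is a point. To study the general case, define a $d$-dimensional \emph{observable} of an RMAB to be a list of gang--time pairs $(i_1,t_1),\dots,(i_d,t_d)$. Let $X^{\varphi,h}_j$ be the fraction of gang $i_j$ that is active at time $t_j$. The vector $\bX^{\varphi,h}\in[0,1]^d$ is a fixed linear image of $\bZ^{\varphi,h}$, and we write $\mu^{\varphi,h}$ for its law.

An RMAB with an observable \emph{forces} a law $\mu$ \emph{at accuracy} $O(g(h))$ if $\mu^{\varphi,h}\to\mu$ weakly for every family with $\Delta^{\varphi,h}=O(g(h))$. Accuracy $o(g(h))$ is defined in the same way. These conditions are never vacuous, because optimal families meet them.

\subsection{Arbitrary Limit Laws}

\begin{theorem}\label{thm:all}
Fix $d\in\bbN_+$ and $\eta>0$. There is an RMAB with a $d$-dimensional observable, transition probabilities in $\{0,\frac12,1\}$ and rewards $\bm r^0+\theta\bm r^1$, where $\bm r^0,\bm r^1$ are rational and $\theta\in[0,1]$ is a parameter, with the following property. For every Borel probability law $\mu$ on $[0,1]^d$, there is a value of $\theta$ for which the RMAB forces $\mu$ at accuracy $O(h^{-1-\eta})$.
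\end{theorem}

The states, transitions, budget and horizon do not depend on $\mu$. The theorem applies in particular to every family with exponentially small suboptimality. The next result shows exactly what remains when no real parameter is available.

\begin{theorem}\label{thm:rational}
For a Borel probability law $\mu$ on $[0,1]^d$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mu$ is limit-computable.
\item For every $\eta>0$, some rational RMAB forces $\mu$ at accuracy $O(h^{-1-\eta})$.
\item Some rational RMAB has an observable with $\mu^{\varphi,h}\to\mu$ for every optimal family $\varphi$.
\end{enumerate}
\end{theorem}

For example, an optimal activation fraction can be asymptotically uniform on $[0,1]$, or have the Cantor distribution. It can also converge in probability to the non-computable number $\sum_{j\in\mathcal H}2^{-j}$, where $\mathcal H\subset\bbN_+$ is the halting set, although every vertex of $\mathcal Z^*$ is rational.

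\begin{theorem}\label{thm:wild}
Fix $d\in\bbN_+$ and $\eta>0$.
\begin{enumerate}[label=(\alph*)]
\item There is a rational RMAB with a $d$-dimensional observable such that, whenever $\Delta^{\varphi,h}=O(h^{-1-\eta})$, every law on $[0,1]^d$ is a subsequential limit of $\mu^{\varphi,h}$.
\item There is a rational RMAB with a one-dimensional observable such that, whenever $\Delta^{\varphi,h}=O(h^{-1-\eta})$, we have $X^{\varphi,h}\to0$ in probability, but $\bbP\{X^{\varphi,h}>\frac12\}$ is not $O(g(h))$ for any computable rational sequence $g(h)\downarrow0$.
\item The following problem is $\Pi^0_3$-complete. Given a rational RMAB with a one-dimensional observable, decide whether there is a constant to which $X^{\varphi,h}$ converges in probability for every optimal family $\varphi$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:all}--\ref{thm:wild} are proved in Appendix~\ref{app:main}, using Proposition~\ref{prop:track} below.

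\subsection{The Cost of a Deterministic Limit}

A random limit can also matter at the leading order of the suboptimality.

\begin{theorem}\label{thm:price}
\begin{enumerate}[label=(\alph*)]
\item Every rational law on $[0,1]^d$ is forced at accuracy $o(h^{-1/2})$ by some rational RMAB.
\item There is a rational RMAB in which every concentrating family satisfies
\[
\liminf_{h\to\infty}\sqrt h\,\Delta^{\varphi,h}\ge\tfrac1{12}.
\]
\end{enumerate}
\end{theorem}
Appendix~\ref{app:price} contains the proof.

The order $h^{-1/2}$ is sharp in both parts. Every RMAB has an LP-based family that converges to a deterministic trajectory and has suboptimality $O(h^{-1/2})$ \cite{BS20,GGY23}. In particular, only point masses can be forced at accuracy $O(h^{-1/2})$.

\section{Coin Programs}\label{sec:coins}

\subsection{From Coin Programs to Restless Bandits}\label{subsec:compile}

We describe our examples in a more convenient form. A \emph{coin program} has finitely many rounds $t=0,1,\dots$, with sizes $m_t\in\bbN_+$. In round $t$ the controller chooses $x_t\in[m_th]_0$, tosses $x_t$ fair coins, and sees the number $y_t$ of heads.

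A \emph{form} is a homogeneous linear function, with integer coefficients, of $h$ and the variables $x_t,y_t$. Each round has a form $\lambda_t$, involving only $h$ and earlier rounds, and one of three rules:
\begin{itemize}
\item a \emph{free} round requires $x_t\le\lambda_t$;
\item a \emph{fixed} round requires $x_t=\lambda_t$;
\item a \emph{folded} round requires $x_t=|\lambda_t|$, and must precede all free rounds.
\end{itemize}
The right-hand side of each rule must lie in $[m_th]_0$ whenever the earlier rules have been obeyed. At the end the controller pays
\begin{equation}\label{eq:loss}
\Phi(\bm x,\bm y)=\sum_j\alpha_j\max\{0,\lambda_{j,1},\lambda_{j,2},\dots\},
\end{equation}
with finitely many weights $\alpha_j\ge0$ and forms $\lambda_{j,l}$.

A \emph{strategy} is a random sequence $(x_t,y_t)$ with a filtration $(\mathcal F_t)$, such that $x_t$ is $\mathcal F_t$-measurable, $y_t$ is $\mathcal F_{t+1}$-measurable, and $y_t\sim\Bin(x_t,\frac12)$ given $\mathcal F_t$. It is \emph{legal} if it obeys the rules. Its \emph{regret} is then $\bbE\Phi$ minus the minimum of $\bbE\Phi$ over legal strategies. By backward induction, this minimum is attained by decisions that are functions of the earlier rounds.

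\begin{proposition}\label{prop:compile}
For every coin program there is an RMAB, with transition probabilities in $\{0,\frac12,1\}$ and a gang of $m_th$ processes for each round $t$, that has the following property. Given $\varphi$ and $h$, let $x_t$ be the number of processes of gang $t$ that are active at time $t$. Then there is a legal strategy $(\bm x',\bm y')$, on an extension of the probability space, with
\begin{equation}\label{eq:compile}
\operatorname{regret}(\bm x',\bm y')+\bbE\sum_t|x_t-x'_t|\le h\Delta^{\varphi,h}.
\end{equation}
Suppose that the weights are $\alpha^0_j+\theta\alpha^1_j$, with $\alpha_j^0,\alpha_j^1\ge0$ rational and $\theta\in[0,1]$. Then only the rewards depend on $\theta$, they equal $\bm r^0+\theta\bm r^1$ with $\bm r^0,\bm r^1$ rational, and the construction is effective.
\end{proposition}
Appendix~\ref{app:compile} contains the proof.

\subsection{An Example with a Random Limit}\label{subsec:example}

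The following program proves Theorem~\ref{thm:price}. Write the given rational law as the uniform law on a list $\bm v_1/m,\dots,\bm v_K/m$, where $K\ge2$, $\bm v_j\in[m]_0^d$, and repetitions are allowed.
\begin{enumerate}[label=\roman*)]
\item For each $j\in[K]$, toss $h$ coins. Let $\xi_j$ be the number of heads minus the number of tails.
\item Choose $n_1,\dots,n_K\ge0$ with sum $h$. This takes $K-1$ free rounds and one fixed round, whose tosses are ignored.
\item For each $j$, toss $n_j$ coins in a fixed round. Let $A_j$ be heads minus tails.
\item In $d$ fixed rounds of size $m$, set the decisions to the coordinates of $\sum_jn_j\bm v_j$. These rounds form the observable.
\end{enumerate}
Put $\xi^*=\max_l\xi_l$ and $b_j=\xi^*-\max_{l\ne j}\xi_l$. The loss is
\begin{equation}\label{eq:example}
\sum_{j\in[K]}\max\Bigl\{h+\xi^*,\ h+A_j+\max_{l\ne j}\xi_l\Bigr\}=K(h+\xi^*)+\sum_{j\in[K]}(A_j-b_j)^+ .
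\end{equation}
The left side has the form \eqref{eq:loss}, since $h+\xi^*\ge0$.

One may read $b_j$ as spare capacity at site $j$. At most one site has any, and the amount is of order $\sqrt h$, so the LP does not see it. The controller should nevertheless send all $h$ jobs to that site. In this way a fluctuation of order $\sqrt h$ decides an action of order $h$.

\subsection{Tracking a Computable Sequence of Laws}

Theorems~\ref{thm:all}--\ref{thm:wild} follow from one construction. Its input is a computable \emph{array} of rational laws $\mu_{k,a}$ on $[0,1]^d$, indexed by $k\in\bbN_+$ and $a\in[k]_0$. For $\theta\in[0,1]$, put
\[
\sigma=\sin^2(\pi\theta/2),\qquad \mu_k=\mu_{k,\lfloor k\sigma\rfloor}.
\]
Call $\theta$ \emph{stable} if, for all large $k$, we have $\mu_{k,a}=\mu_k$ for every $a\in[k]_0$ with $|a-k\sigma|\le2$. If the array does not depend on $a$, every $\theta$ is stable.

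\begin{proposition}\label{prop:track}
From an algorithm for the array and a rational $\eta>0$, one can compute an RMAB with a $d$-dimensional observable, transition probabilities in $\{0,\frac12,1\}$ and rewards $\bm r^0+\theta\bm r^1$, where $\bm r^0,\bm r^1$ are rational. There are a rational $\gamma>0$ and integers $h_1<h_2<\cdots$ such that, for every stable $\theta$ and every family with $\Delta^{\varphi,h}=O(h^{-1-\eta})$:
\begin{enumerate}[label=(\alph*)]
\item if $\mu_k\to\mu$ as $k\to\infty$, then $\mu^{\varphi,h}\to\mu$ as $h\to\infty$;
\item $W(\mu^{\varphi,h_k},\mu_k)=O(2^{-\gamma k})$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:track} contains the proof.

The program first iterates coin fluctuations to produce a number $n$ that tends to infinity but is at most a small power of $h$. The controller then chooses integers of size at most $n$, together with the observable. Its expected loss ranks three goals in lexicographic order:
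\begin{enumerate}[label=\roman*)]
\item solve a Diophantine equation that samples from a law at level $k$ of the array;
\item make $k$ as large as possible;
\item choose the entry $a$ near $k\sigma$, and copy the sample into the observable.
\end{enumerate}
Missing a goal costs at least a fixed negative power of $n$, which exceeds $h^{-\eta}$.

\section{Conclusions}\label{sec:concl}

Under an optimal policy, a large restless bandit approaches the set of LP solutions exponentially fast in probability. When this set is not a point, the limit law of given activation fractions can be arbitrary. For rational data, limit-computability is the only restriction. A deterministic limit is thus a real constraint on a policy, and it can cost the full order $h^{-1/2}$.

Our instances are built for the purpose, and those of Theorems~\ref{thm:all}--\ref{thm:wild} are very large. By Proposition~\ref{prop:face}, they necessarily have several LP solutions, which is not generic in the rewards. We have not determined all the laws that can be forced at accuracies between $o(h^{-1/2})$ and $o(h^{-1})$. In particular, we do not know whether the exponent $1$ in Theorems~\ref{thm:all} and~\ref{thm:rational} can be lowered.

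\appendices

\section{Proof of Proposition~\ref{prop:face}}\label{app:face}

Let $\bY(t)$ be the vector of state counts divided by $h$. It lies in the polytope $\mathcal Y=\{\bm y\ge0:\sum_sy_{i,s}=N_i^0\text{ for all }i\}$. Write $\bY(t+1)=\bZ(t)\mathcal P+\bm E_t$, where $\bZ(t)\mathcal P$ is the conditional mean. Hoeffding's inequality gives, conditionally on the past,
\begin{equation}\label{eq:hoeffding}
\bbP\{\norm{\bm E_t}>\epsilon\}\le Ce^{-c\epsilon^2h},\qquad\bbE\norm{\bm E_t}\le Ch^{-1/2}.
\end{equation}

Let $V_t^h(\bm y)$ be the optimal reward from time $t$ and state $\bm y$, divided by $h$. Let $\bar V_t(\bm y)$ be the value of the corresponding LP, and set both to zero for $t=T+1$. The LP is feasible for every $\bm y\in\mathcal Y$. In the resource allocation case, the minimizing actions are feasible at the vertices of $\mathcal Y$, and hence everywhere. So $\bar V_t$ is concave and piecewise linear on $\mathcal Y$, and therefore Lipschitz. We claim that
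\begin{equation}\label{eq:sandwich}
\bar V_t(\bm y)-Ch^{-1/2}\le V^h_t(\bm y)\le\bar V_t(\bm y)
\end{equation}
at all states. The upper bound holds because mean occupancies are feasible for the LP.

For the lower bound, round the first action of an optimal LP solution to a feasible action, with error $O(1/h)$. For an RMAB, round the active counts up or down while keeping their sum. In the resource allocation case, round the counts down and give the remaining processes their minimizing actions. Backward induction, \eqref{eq:hoeffding} and the Lipschitz property give \eqref{eq:sandwich}.

An optimal policy attains the maximum in the Bellman equation almost surely. By \eqref{eq:sandwich} and Jensen's inequality,
\[
\bar V_t(\bY(t))-Ch^{-1/2}\le\bm r\cdot\bZ(t)+\bar V_{t+1}(\bZ(t)\mathcal P)\le\bm r\cdot\bZ(t)+\bar V_{t+1}(\bY(t+1))+C\norm{\bm E_t}.
\]
Put $\mathcal E=h^{-1/2}+\sum_t\norm{\bm E_t}$. Summing over $t$ gives $\sum_t\bm r\cdot\bZ(t)\ge\bar V_0(\bm y^0)-C\mathcal E$. Also, $\bZ$ satisfies the constraints of \eqref{eq:lp}, except that the flow equations have errors $\bm E_t$. Hoffman's theorem \cite{Hof52} says that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\operatorname{dist}(\bZ,\mathcal Z^*)\le C\mathcal E$. For $\epsilon\ge2Ch^{-1/2}$ the result follows from \eqref{eq:hoeffding}. For smaller $\epsilon$ it holds after enlarging the leading constant. \hfill$\blacksquare$

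\section{Proof of Proposition~\ref{prop:compile}}\label{app:compile}

\subsection{Replacing the rules by penalties}

Allow any $x_t\in[m_th]_0$. Define the violation $d_t$ to be $(x_t-\lambda_t)^+$, $|x_t-\lambda_t|$ or $\bigl|x_t-|\lambda_t|\bigr|$ for a free, fixed or folded round, respectively.

Take any strategy $(\bm x,\bm y)$. After extending the probability space and the filtration, we may assume that $y_t$ counts the heads among the first $x_t$ of $m_th$ fresh coins. Define a legal strategy with the same coins. It takes $x'_t$ equal to $\min\{x_t,\lambda'_t\}$, $\lambda_t'$ or $|\lambda'_t|$, respectively, where $\lambda_t'$ is evaluated on the primed history. Then
\[
|y'_t-y_t|\le|x'_t-x_t|\le d_t+|\lambda'_t-\lambda_t| .
\]
By induction on $t$, there is an integer $C$ such that
\[
|\lambda'_t-\lambda_t|\le C\sum_{s<t}d_s,\qquad
\sum_t|x'_t-x_t|+|\Phi(\bm x',\bm y')-\Phi(\bm x,\bm y)|\le C\sum_sd_s .
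\]
It can be computed from the forms and an upper bound on the weights, so one $C$ serves all $\theta\in[0,1]$. Define $R_s=C(1+\sum_{t>s}R_t)$ backwards in $s$, and put
\[
\Phi_1=\Phi+\sum_{t\text{ folded}}R_t|\lambda_t|+\sum_tR_td_t .
\]
The primed strategy has no violations, so on every sample path
\begin{equation}\label{eq:penalty}
\Phi_1(\bm x',\bm y')+\sum_t|x'_t-x_t|\le\Phi_1(\bm x,\bm y).
\end{equation}
Folded rounds precede all free rounds. Hence $\bbE\Phi_1-\bbE\Phi$ is the same for all legal strategies. By \eqref{eq:penalty}, the minimum of $\bbE\Phi_1$ over all strategies is attained by a legal one, and the left side of \eqref{eq:compile} is at most $\bbE\Phi_1(\bm x,\bm y)-\min\bbE\Phi_1$.

Finally, $\Phi_1$ has the form \eqref{eq:loss}. This is clear except for folded rounds, where $d_t+|\lambda_t|=\max\{0,x_t,2\lambda_t-x_t,-2\lambda_t-x_t\}$.

\subsection{Simplifying the loss}

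Call a form \emph{simple} if each round contributes at most one of $x_t,y_t$ to it, with coefficient $\pm1$. The coefficient of $h$ may be any integer. We append rounds without rules, whose tosses are ignored. First,
\[
\max\{0,\lambda_1,\dots,\lambda_p\}=\min_{v\in[mh]_0}\Bigl(v^++\sum_l(\lambda_l-v)^+\Bigr),
\]
provided $mh$ bounds the forms on all histories. We let $v$ be the decision of a new round. Next, write each remaining form as $\lambda=bh+\sum_l\epsilon_l\zeta_l$. Here $\epsilon_l=\pm1$, and the $\zeta_l$ are variables, repeated according to their coefficients. By the triangle inequality,
\[
\lambda^+=\min_{\tilde{\bm\zeta}}\Bigl(\bigl(bh+\textstyle\sum_l\epsilon_l\tilde\zeta_l\bigr)^++\sum_l(\tilde\zeta_l-\zeta_l)^++\sum_l(\zeta_l-\tilde\zeta_l)^+\Bigr),
\]
where each $\tilde\zeta_l$ is the decision of a further new round with the same range as $\zeta_l$. We obtain a loss $\Phi_2=\sum_{j=1}^K\tilde\alpha_j\tilde\lambda_j^+$ with simple forms $\tilde\lambda_j$. Its minimum over the new decisions is $\Phi_1$.

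\subsection{The bandit}

Let the rounds now be $t=0,\dots,T_0$, and set $T=T_0+K$. Let $b_j$ be the coefficient of $h$ in $\tilde\lambda_j$, and put $M=\sum_tm_t+\max_j|b_j|$. There is a gang of size $m_th$ for each round, and there are $2M$ \emph{filler} gangs of size $h$. Exactly $Mh$ processes must be active at each time.

Every state contains a clock. A process of gang $t$ also has a mark, initially \emph{idle}. If it is active at time $t$, its mark becomes \emph{head} or \emph{tail} with probability $\frac12$ each. No other action affects any transition. Thus $x_t$ counts the non-idle marks in gang $t$, and $y_t$ counts the heads. Every $x_t\in[m_th]_0$ is possible, because the fillers can absorb the rest of the budget.

Write $\tilde\lambda_j=b_jh+\sum_{t\in\mathcal T^+}\zeta_t-\sum_{t\in\mathcal T^-}\zeta_t$, with $\zeta_t\in\{x_t,y_t\}$. At time $T_0+j$, the following processes \emph{request} activation:
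\begin{itemize}
\item in each gang $t\in\mathcal T^+$, those counted by $\zeta_t$;
\item in each gang $t\in\mathcal T^-$, those not counted by $\zeta_t$;
\item all processes in the first $M+b_j-\sum_{t\in\mathcal T^-}m_t$ filler gangs. This number lies in $[2M]_0$.
\end{itemize}
Whether a process requests depends only on its gang and state, and there are $Mh+\tilde\lambda_j$ requests.

Let $\bar\alpha$ be a rational upper bound on the weights. A process that requests at time $T_0+j$ and is left passive earns $\bar\alpha-\tilde\alpha_j$. In all other cases a process earns $\bar\alpha$. So the total reward is at most a constant minus $\Phi_2$, with equality if requests are served first.

Every policy of this RMAB induces a strategy, and an optimal strategy can be played by a policy. Therefore
\[
h\Delta^{\varphi,h}\ge\bbE\Phi_2-\min\bbE\Phi_2\ge\bbE\Phi_1-\min\bbE\Phi_1 ,
\]
which proves \eqref{eq:compile}. The statements about $\theta$ and effectiveness are clear from the construction. \hfill$\blacksquare$

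\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

Let $\Sigma_n$ be a sum of $n$ independent uniform signs, and let $\mathcal N$ be standard normal. The non-uniform Berry--Esseen inequality \cite[Chapter V]{Pet75} states that, for $n\ge1$,
\begin{equation}\label{eq:BE}
\bigl|\bbP\{\Sigma_n\le x\sqrt n\}-\bbP\{\mathcal N\le x\}\bigr|\le Cn^{-1/2}(1+|x|)^{-3}.
\end{equation}
Integrating over $x$ gives, for Lipschitz $f$ and all $n\ge0$,
\begin{equation}\label{eq:W1}
\bigl|\bbE f(\Sigma_n)-\bbE f(\sqrt n\mathcal N)\bigr|\le C\operatorname{Lip}(f).
\end{equation}

Consider a legal strategy for the program of Section~\ref{subsec:example}. Let $j^*$ be the first index that maximizes $\xi_j$, so that $b_j=0$ for $j\ne j^*$. Put $\beta=b_{j^*}/\sqrt h$ and $s=n_{j^*}/h$. Condition on the history before step iii). We have $\sum_{j\ne j^*}\sqrt{n_j}\ge\sqrt{h(1-s)}$. So by \eqref{eq:W1}, the mean of $h^{-1/2}\sum_j(A_j-b_j)^+$ is at least $F(s,\beta)-Ch^{-1/2}$, where
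\[
F(s,\beta)=\bbE(\sqrt s\mathcal N-\beta)^++\sqrt{(1-s)/(2\pi)}.
\]
For the choice $s=1$, the mean is at most $F(1,\beta)+Ch^{-1/2}$.

The derivative of $u\mapsto\bbE(u\mathcal N-\beta)^+$ is $e^{-\beta^2/(2u^2)}/\sqrt{2\pi}$, which is at most $e^{-\beta^2/2}/\sqrt{2\pi}$ on $(0,1]$. Since $1-\sqrt s\le\sqrt{1-s}$, it follows that
\[
F(s,\beta)-F(1,\beta)\ge\sqrt{1-s}\,\psi(\beta),\qquad\psi(\beta)=\frac{1-e^{-\beta^2/2}}{\sqrt{2\pi}} .
\]
The first term on the right of \eqref{eq:example} does not depend on the decisions. Hence
\begin{equation}\label{eq:price}
h^{-1/2}\operatorname{regret}\ge\bbE\bigl[\sqrt{1-s}\,\psi(\beta)\bigr]-Ch^{-1/2}.
\end{equation}
By the central limit theorem and symmetry, $(j^*,\beta)$ converges in law. In the limit, $j^*$ is uniform on $[K]$ and independent of $\beta$, and $\beta>0$ almost surely.

Now compile the program by Proposition~\ref{prop:compile}, and apply \eqref{eq:price} to the legal strategy in \eqref{eq:compile}.

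(a) If $\Delta^{\varphi,h}=o(h^{-1/2})$, the regret is $o(\sqrt h)$, so $s\to1$ in probability. The observable of the legal strategy is then $\bm v_{j^*}/m+o(1)$ in probability. By \eqref{eq:compile}, so is $\bX^{\varphi,h}$.

(b) Take $K=2$, $d=m=1$, $v_1=1$ and $v_2=0$, so that the observable is $n_1/h$. We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which $\bbE X^{\varphi,h}$ converges to some $x$. Concentration and \eqref{eq:compile} give $n_1/h\to x$ in probability. The limit law of $\beta$ is that of $\sqrt2|\mathcal N|$, and $\bbE e^{-\mathcal N^2}=3^{-1/2}$. By \eqref{eq:compile} and \eqref{eq:price},
\[
\liminf_{h\to\infty}\sqrt h\,\Delta^{\varphi,h}\ge\frac{\sqrt x+\sqrt{1-x}}2\cdot\frac{1-3^{-1/2}}{\sqrt{2\pi}}\ge\frac{1-3^{-1/2}}{2\sqrt{2\pi}}>\frac1{12}.
\]
This proves the theorem. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}

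\subsection{Probes}

Let $0\le z\le n$ be integers, given by forms in earlier rounds. A \emph{probe} of $(z,n)$ consists of two fixed rounds, with $2z$ and $2(n-z)$ coins. Let $A$ and $A'$ be their numbers of heads minus $z$ and minus $n-z$, respectively. The \emph{outputs} of the probe are the forms
\[
S^+=A+A',\qquad S^-=A-A'.
\]
Each output has the law of $\Bin(2n,\frac12)-n$, \emph{whatever the value of $z$}. Define
\[
O=\ind\{S^+=S^-=0\},\quad U=\ind\{S^+=S^-=1\},\quad V=O-U,\quad H=\ind\{S^+>0,\ S^->0\}.
\]
Put $\bar n=2n+1$, $u_z=\binom{2z}z4^{-z}$, $w_n(z)=u_zu_{n-z}$ and $q_n(z)=\bbE H$. Also put $q(s)=\pi^{-1}\arcsin\sqrt s$ for $s\in[0,1]$. This function satisfies $q(\sigma)=\theta/2$ and
\begin{equation}\label{eq:q}
\pi^{-1}|s-s'|\le|q(s)-q(s')|\le C|s-s'|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:probe}
For $0\le z\le n$:
\begin{enumerate}[label=(\alph*)]
\item $u_z\ge\bar n^{-1}$ and $u_n\le\bar n^{-1/2}$;
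\item $\bbE O=w_n(z)$, $\bbE V=w_n(z)/(z+1)\ge\bar n^{-3}$, and $\bbE U=z\,\bbE V$;
\item $w_n(z)-w_n(z+1)\ge\bar n^{-4}$ if $2z+2\le n$;
\item $|q_n(z)-q(z/n)|\le Cn^{-1/2}$ if $n\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $u_z$ is the largest of $2z+1$ probabilities with sum one. Also, $u_n^2=\prod_{j=1}^n\bigl(\frac{2j-1}{2j}\bigr)^2\le\prod_{j=1}^n\frac{2j-1}{2j+1}=\bar n^{-1}$.

(b) The events defining $O$ and $U$ are $\{A=0,A'=0\}$ and $\{A=1,A'=0\}$, and $\bbP\{A=1\}=u_zz/(z+1)$.

(c) We have $w_n(z)\ge\bar n^{-2}$ and
\[
1-\frac{w_n(z+1)}{w_n(z)}=\frac{2n-4z-2}{(2z+2)(2n-2z-1)}\ge\bar n^{-2}.
\]

(d) We have $q_n(z)=\bbP\{A>|A'|\}$. Let $\mathcal A,\mathcal A'$ be independent centred normal variables with the variances of $A,A'$. Rotational symmetry gives $\bbP\{\mathcal A>|\mathcal A'|\}=q(z/n)$. If $z\ge n/2$, then \eqref{eq:BE} gives $q_n(z)=\bbE f(A')+O(n^{-1/2})$ with $f(x)=\bbP\{\mathcal A>|x|\}$. Since $\operatorname{Lip}(f)=O(n^{-1/2})$, \eqref{eq:W1} lets us replace $A'$ by $\mathcal A'$ with error $O(n^{-1/2})$. If $z<n/2$, replace $A'$ first, and argue in the same way with $f(x)=\bbP\{|\mathcal A'|<x\}$.
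\end{proof}

\subsection{A convex loss with a prescribed perturbation}

For $\bm S\in\mathbb Z^p$, let $\langle\bm S\rangle$ be the nearest point of $\{-2,\dots,2\}^p$. The variables $O,U,V,H$ depend on the outputs only through this truncation. Given $g:\{-2,\dots,2\}^p\to\mathbb Z$ and a positive integer $R\ge2\max|g|$, define
\[
\Psi_g(\bm S,\chi)=\max_{\bm e\in\{-2,\dots,2\}^p}\Bigl\{\sum_{l=1}^p(2e_lS_l-e_l^2\chi)+\frac{g(\bm e)}R\chi\Bigr\}+(4p+1)|\chi| .
\]
Taking $\bm e=\bm0$ shows that $\Psi_g\ge0$. So if the $S_l$ and $\chi$ are forms, then $\Psi_g$ has the form \eqref{eq:loss}, with weight $1/R$.

\begin{lemma}\label{lem:convex}
Let $\bm S\in\mathbb Z^p$. Over even integers $\chi$, $\Psi_g(\bm S,\chi)$ is least at $\chi=0$. Over odd integers it is least at $\chi=1$. Moreover,
\[
\Psi_g(\bm S,0)=4\sum_l|S_l|,\qquad
\Psi_g(\bm S,1)=\sum_l\bigl(S_l^2-(S_l-\langle S_l\rangle)^2\bigr)+4p+1+\frac{g(\langle\bm S\rangle)}R .
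\]
\end{lemma}
\begin{proof}
The value at $\chi=0$ is immediate. For $\chi=1$, write $2e_lS_l-e_l^2=S_l^2-(S_l-e_l)^2$. The sum over $l$ is largest at $\bm e=\langle\bm S\rangle$, by a margin of at least $1$, whereas $g/R$ varies by at most $1$. This gives the second formula.

Each function inside the maximum has slope at most $4p+\frac12$ in absolute value with respect to $\chi$. Hence $\Psi_g$ increases as $\chi$ moves away from $0$ in either direction. It remains to compare $\chi=\pm1$. The maximum is at most $4\sum_l|S_l|+\frac12$ when $\chi=1$. It is at least $4\sum_l|S_l|+4p-\frac12$ when $\chi=-1$, as one sees by taking $e_l=\pm2$.
\end{proof}

\subsection{A Diophantine description of the array}

We use two standard results. Let $f_e$, $e\in\bbN_0$, be the usual enumeration of the partial computable functions $\bbN_0\to\bbN_0^{d+2}$.
\begin{itemize}
\item \emph{The Davis--Putnam--Robinson--Matiyasevich theorem} \cite{Mat93}. From $e$ one can compute an integer polynomial $F_e$ such that $f_e(k)=\bm c$ if and only if $F_e(k,\bm c,\bm w)=0$ for some vector $\bm w$ of non-negative integers.
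\item \emph{Kleene's recursion theorem} \cite{Soa87}. From an algorithm for a partial computable function $f(e,k)$, one can compute an index $e$ with $f_e=f(e,\cdot)$.
\end{itemize}

\begin{lemma}\label{lem:dio}
From an algorithm for the array, one can compute an integer polynomial $P\ge0$ in variables $\bm z=(z_1,\dots,z_m)=(n,Y,k,\xi_0,\xi_1,\dots,\xi_d,\dots)$ with the following properties. There are integers $D_k,\tau(k)$ with
\[
D_k\ge k,\qquad\tau(k)\ge D_k^3,\qquad\tau(k+1)>2^{\tau(k)}\qquad(k\in\bbN_+),
\]
and tables $\bm v_{k,a}:[D_k-1]_0\to[0,1]^d$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\bm v_{k,a}$ maps the uniform law to $\mu_{k,a}$, and $\bm v_{k,a}=\bm v_{k,a'}$ whenever $\mu_{k,a}=\mu_{k,a'}$;
\item given $n\ge1$ and $Y,k,\xi_0\in[n]_0$, these values extend to a zero of $P$ in $[n]_0^m$ if and only if $k\ge1$ and $\tau(k)\le n$;
\item at every such zero, with $a=\lfloor k\xi_0/n\rfloor$,
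\[
\norm{(\xi_1,\dots,\xi_d)/n-\bm v_{k,a}(Y\bmod D_k)}\le1/n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Compute a common denominator $D_k\ge k$ of all coordinates and weights of the atoms of $\mu_{k,0},\dots,\mu_{k,k}$. Let $\bm v_{k,a}$ list the atoms of $\mu_{k,a}$ in lexicographic order, each repeated $D_k$ times its weight. This gives (a).

We encode the tables by G\"odel's $\beta$-function. A \emph{code of level $k$} is a tuple $(D,b,c_1,\dots,c_d)$ with $D=D_k$, $b\ge D^3$ and
\[
c_j\bmod\bigl(1+(aD+\rho+1)b\bigr)=D\,\bigl(\bm v_{k,a}(\rho)\bigr)_j\qquad(j\in[d],\ a\in[k]_0,\ \rho\in[D-1]_0).
\]
If $b$ is a positive multiple of $((k+1)D)!$, these moduli are pairwise coprime and exceed $D$. By the Chinese remainder theorem, we can compute codes with $b$ as large as we wish.

Let $\tau_e(k)$ be the least $\tau$ such that $F_e$ has a zero with first entry $k$ and all entries in $[\tau]_0$. It is partial computable in $(e,k)$, and is defined exactly when $f_e(k)$ is. By the recursion theorem, we can compute an index $e$ such that:
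\begin{itemize}
\item $f_e(0)$ is undefined, and $f_e(1)$ is a code of level $1$;
\item for $k\ge1$, $f_e(k+1)$ is found by first computing $\tau_e(k)$, and then a code of level $k+1$ with $b>2^{\tau_e(k)}$.
\end{itemize}
By induction, $f_e(k)$ is defined for all $k\ge1$. Put $\tau=\tau_e$. Since $b$ is an entry of each zero, $\tau$ satisfies the stated inequalities.

Let $P$ be the sum of the squared differences between the two sides of the following equations, where $j\in[d]$ and every letter other than $e$ and $j$ is a variable:
\begin{gather*}
F_e(k,D,b,c_1,\dots,c_d,\bm w)=0,\\
\begin{aligned}
Y&=Ds_1+\rho,&\rho+1+s_2&=D,\\
k\xi_0&=na+s_3,&s_3+1+s_4&=n,\\
c_j&=\bigl(1+(aD+\rho+1)b\bigr)s_{5,j}+v_j,\qquad&v_j+s_{6,j}&=D,\\
nv_j&=D\xi_j+s_{7,j},&s_{7,j}+1+s_{8,j}&=D.
\end{aligned}
\end{gather*}
The first equation is solvable in $[n]_0$ exactly when $k\ge1$ and $\tau(k)\le n$. It then makes $(D,b,c_1,\dots,c_d)$ equal to the code $f_e(k)$. The other equations say, in order, that
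\[
\rho=Y\bmod D,\qquad a=\lfloor k\xi_0/n\rfloor,\qquad v_j=D\bigl(\bm v_{k,a}(\rho)\bigr)_j,\qquad\xi_j=\lfloor nv_j/D\rfloor .
\]
They have a solution in $[n]_0$, because $Y,k,\xi_0,D,c_j\le n$. This proves (b) and (c).
\end{proof}

For $n\ge\tau(1)$, let $\kappa(n)=\max\{k:\tau(k)\le n\}$. Then $\kappa(n)\to\infty$ and
\begin{equation}\label{eq:kappa}
\kappa(n)\le D_{\kappa(n)}\le n^{1/3}.
\end{equation}
For $n<\tau(1)$, put $\kappa(n)=1$.

\subsection{The program}

Let $B$ bound the degree of $P$ in each variable. Put $K_1=6mB+2$ and $K=K_1+11$. Choose $J\in\bbN_+$ with $2^{-J}\le\eta/(4K)$, and put $\gamma=4^{-J}/2$. The rounds are as follows.
\begin{enumerate}[label=\roman*)]
\item Set $x_0=h$, and use folded rounds $x_t=|2y_{t-1}-x_{t-1}|$ for $t\in[J]$. Put $n=x_J$ and $Y=y_J$. Note that $n\le h$.
\item In free rounds, choose the other $m-2$ variables of $P$ in $[n]_0$. Then, in $d$ free rounds of size $1$, choose $\hat X_1,\dots,\hat X_d\in[h]_0$. These $d$ rounds form the observable.
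\item Carry out the probes listed below. Let $\bm S\in\mathbb Z^p$ collect all their outputs.
\item Toss $h$ coins and see $y$ heads. Then choose $x\in[h]_0$ freely, and put $\chi=y-2x$.
\end{enumerate}
The probes in step iii) are all distinct:
\begin{itemize}
\item for each $l\in[m]$, $B$ probes of $(z_l,n)$ give $U_{l,i},V_{l,i}$, $i\in[B]$;
\item one probe of $(k,n)$ gives a variable $O_*$ of type $O$;
\item for each $j\in[d]_0$, two probes of $(\xi_j,n)$ give $H_j,H'_j$;
\item for each $j\in[d]$, two probes of $(\hat X_j,h)$ give $\hat H_j,\hat H'_j$;
\item $\Lambda_1$ and $\Lambda_2$ are the products of the variables $O$ of $K_1$ and of $10$ probes of $(0,n)$, respectively.
\end{itemize}
Obtain $\hat P$ from $P$ by replacing each monomial $\prod_lz_l^{e_l}$ with $\prod_l\bigl(U_{l,1}\cdots U_{l,e_l}V_{l,e_l+1}\cdots V_{l,B}\bigr)$. Define integer-valued functions of $\langle\bm S\rangle$ by
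\begin{align*}
g_0&=\hat P+\Lambda_1O_*+\Lambda_1\Lambda_2\Bigl(H_0H_0'+\sum_{j\in[d]}(\hat H_j-H_j)(\hat H'_j-H'_j)\Bigr),\\
g_1&=-\Lambda_1\Lambda_2H_0 .
\end{align*}
The loss is $\Psi_{g_0}(\bm S,\chi)+\theta\Psi_{g_1}(\bm S,\chi)$, with the same $R$ in both terms. Our RMAB is obtained from this program by Proposition~\ref{prop:compile}. All steps are effective.

Given the history up to the end of step ii), the probes are independent. By Lemma~\ref{lem:probe}(b), the conditional mean of $g_0+\theta g_1$ is $G-u_n^{K_1+10}\theta^2/4$, where
\begin{align}
G&=P(\bm z)\prod_{l\in[m]}\Bigl(\frac{w_n(z_l)}{z_l+1}\Bigr)^B+u_n^{K_1}w_n(k)+u_n^{K_1+10}Q,\label{eq:G}\\
Q&=\Bigl(q_n(\xi_0)-\frac\theta2\Bigr)^2+\sum_{j\in[d]}\bigl(q_h(\hat X_j)-q_n(\xi_j)\bigr)^2.\notag
\end{align}
Let $G_{\min}$ be the minimum of $G$ over the choices in step ii), for the given $h$, $n$ and $Y$.

In step iv), $y$ is odd with probability $\frac12$, independently of $\bm S$. By Lemma~\ref{lem:convex}, the best choice is $\chi=y\bmod2$. With this choice, the loss is $\ind\{y\text{ odd}\}(g_0+\theta g_1)/R$ plus terms that each depend only on the parity of $y$ and on one output. The conditional law of a single output depends only on $n$ or $h$. The law of $(n,Y)$ is the same for all legal strategies. So these further terms have a fixed mean, and every legal strategy satisfies
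\begin{equation}\label{eq:regret}
\operatorname{regret}\ge\frac1{2R}\,\bbE[G-G_{\min}].
\end{equation}

\begin{lemma}\label{lem:near}
There are constants $n_0,C$ with the following property. If $n\ge n_0$ and the choices in step ii) satisfy $G\le G_{\min}+\bar n^{-K}$, then $k=\kappa(n)$, and there is $a\in[k]_0$ with
\[
|a-k\sigma|\le2,\qquad\norm{\hat{\bX}/h-\bm v_{k,a}(Y\bmod D_k)}\le Cn^{-1/2}.
\]
\end{lemma}
\begin{proof}
Write $\kappa=\kappa(n)$. By Lemma~\ref{lem:dio}(b), one available choice has $P=0$, $k=\kappa$, $\xi_0=\lfloor n\sigma\rfloor$ and $\hat X_j=\lfloor h\xi_j/n\rfloor$. It has $Q\le C/n$, by Lemma~\ref{lem:probe}(d), \eqref{eq:q} and $n\le h$. Also $\bar n^{-K}\le u_n^{K_1+10}/\bar n$. Hence the given choices satisfy
\begin{equation}\label{eq:upper}
G\le u_n^{K_1}\bigl(w_n(\kappa)+u_n^{10}C'/n\bigr)
\end{equation}
for a constant $C'$. We take $n_0\ge C'$, and read off three consequences in turn.

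First, $G\le2u_n^{K_1}\le2\bar n^{-3mB-1}<\bar n^{-3mB}$. The factor multiplying $P(\bm z)$ in \eqref{eq:G} is at least $\bar n^{-3mB}$, and $P(\bm z)$ is a non-negative integer. So $P(\bm z)=0$, and therefore $k\le\kappa$.

Second, \eqref{eq:upper} gives $w_n(k)\le w_n(\kappa)+\bar n^{-5}$. By \eqref{eq:kappa}, $2\kappa\le n$ for large $n$. If $k<\kappa$, Lemma~\ref{lem:probe}(c) would give $w_n(k)\ge w_n(\kappa)+\bar n^{-4}$. So $k=\kappa$.

Third, \eqref{eq:upper} now gives $Q\le C'/n$. By Lemma~\ref{lem:probe}(d) and \eqref{eq:q},
\[
|\xi_0/n-\sigma|\le Cn^{-1/2},\qquad|\hat X_j/h-\xi_j/n|\le Cn^{-1/2}.
\]
For $a=\lfloor k\xi_0/n\rfloor$, \eqref{eq:kappa} yields $|a-k\sigma|\le1+Cn^{-1/6}$, which is at most $2$ for large $n$. Lemma~\ref{lem:dio}(c) completes the proof.
\end{proof}

\subsection{Completion of the proof}

We first bound $n$. Since $\bbE[x_t\mid x_{t-1}]\le\sqrt{x_{t-1}}$ for $t\in[J]$, Jensen's inequality gives $\bbE n\le h^{2^{-J}}\le h^{\eta/(4K)}$. Therefore
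\begin{equation}\label{eq:nupper}
\bbP\{\bar n>h^{\eta/(2K)}\}\le3h^{-\eta/(4K)}\le3h^{-\gamma}.
\end{equation}
For $x\ge1$, each value of $\Bin(x,\frac12)$ has probability at most $u_{\lceil x/2\rceil}\le x^{-1/2}$. Hence $\bbP\{x_t\le x^{1/4}\mid x_{t-1}=x\}\le2x^{-1/4}$. Applying this for $t=1,\dots,J$ gives
\begin{equation}\label{eq:nlower}
\bbP\{n<h^{2\gamma}\}\le2Jh^{-2\gamma}.
\end{equation}

Next we check that $Y\bmod D$ is nearly uniform, where $D=D_{\kappa(n)}$. Given $n$, we have $Y\sim\Bin(n,\frac12)$. For $D\ge2$, Fourier inversion on $\mathbb Z/D\mathbb Z$ shows that each residue has probability within $\cos^n(\pi/D)\le e^{-n/D^2}$ of $1/D$. By \eqref{eq:kappa}, for $n\ge\tau(1)$ the total variation distance from the uniform law is at most $n^{1/3}e^{-n^{1/3}}\le Cn^{-1/2}$. Define
\[
\bX^*=\bm v_{\kappa(n),\lfloor\kappa(n)\sigma\rfloor}\bigl(Y\bmod D_{\kappa(n)}\bigr),\qquad\bar\mu^h=\sum_k\bbP\{\kappa(n)=k\}\,\mu_k .
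\]
By \eqref{eq:nlower} and Lemma~\ref{lem:dio}(a), the law of $\bX^*$ is within $O(h^{-\gamma})$ of $\bar\mu^h$ in total variation.

Now let $\theta$ be stable and $\Delta^{\varphi,h}=O(h^{-1-\eta})$. Take the legal strategy in \eqref{eq:compile}. Its regret is $O(h^{-\eta})$, so \eqref{eq:regret} and Markov's inequality give
\[
\bbP\{G-G_{\min}>h^{-\eta/2}\}=O(h^{-\eta/2})=O(h^{-\gamma}).
\]
Outside this event and those in \eqref{eq:nupper} and \eqref{eq:nlower}, we have $G-G_{\min}\le h^{-\eta/2}\le\bar n^{-K}$ and $n\ge h^{2\gamma}$. For large $h$, Lemma~\ref{lem:near} then applies. The index $a$ that it provides may depend on $Y$. However, by stability and Lemma~\ref{lem:dio}(a), all its possible values give the same table. Hence $\lVert\hat{\bX}/h-\bX^*\rVert\le Ch^{-\gamma}$ with probability $1-O(h^{-\gamma})$. Also $\bbE\lVert\bX^{\varphi,h}-\hat{\bX}/h\rVert\le\Delta^{\varphi,h}$ by \eqref{eq:compile}. Consequently
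\begin{equation}\label{eq:mixture}
W(\mu^{\varphi,h},\bar\mu^h)=O(h^{-\gamma}).
\end{equation}

By \eqref{eq:nlower}, $\kappa(n)\to\infty$ in probability. So $\mu_k\to\mu$ implies $\bar\mu^h\to\mu$, which proves (a).

For (b), take $h=h_k=2^{\tau(k)}\ge2^k$. Then $n\le h_k<\tau(k+1)$ always, and $h_k^{2\gamma}\ge\tau(k)$ for large $k$. By \eqref{eq:nlower}, $\kappa(n)=k$ with probability $1-O(h_k^{-\gamma})$. Now (b) follows from \eqref{eq:mixture}. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:all}, \ref{thm:rational} and \ref{thm:wild}}\label{app:main}

We may take $\eta$ rational, by decreasing it. Let $\nu_1,\nu_2,\dots$ be a computable list of all rational laws on $[0,1]^d$, in which each appears infinitely often. Every law on $[0,1]^d$ is the limit of a subsequence of this list.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $k<64$, put $\mu_{k,a}=\nu_1$. For $k\ge64$, let $l$ be the largest integer with $4^{l+2}\le k$. Let $\mathcal I\subset[l]$ minimize $|a/k-\sum_{j\in\mathcal I}4^{-j}|$, with ties broken in a fixed order. Put $\mu_{k,a}=\nu_{\max\mathcal I}$, where $\max\emptyset=1$. Apply Proposition~\ref{prop:track} to this array.

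Given $\mu$, choose an infinite set $\mathcal I^*\subset\bbN_+$ along which $\nu_j\to\mu$. Choose $\theta$ so that $\sigma=\sum_{j\in\mathcal I^*}4^{-j}$. If $k\ge64$ and $|a-k\sigma|\le2$, then
\[
\Bigl|\frac ak-\sum_{j\in\mathcal I^*\cap[l]}4^{-j}\Bigr|\le\frac{4^{-l}}8+\frac{4^{-l}}3<\frac{4^{-l}}2 .
\]
Distinct subsets of $[l]$ have sums that are distinct multiples of $4^{-l}$, so $\mathcal I=\mathcal I^*\cap[l]$. Thus $\theta$ is stable and $\mu_k\to\mu$. Proposition~\ref{prop:track}(a) gives the result.
\end{proof}

In the remaining proofs the array does not depend on $a$. We take $\theta=0$, so that Proposition~\ref{prop:track} gives a rational RMAB.

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Proposition~\ref{prop:track}(a) shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). For each $h$, backward induction in rational arithmetic computes a deterministic optimal policy, together with the exact law of the observable. These are rational laws, they form a computable sequence, and they converge to $\mu$. This is (i).
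\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wild}]
(a) Take $\mu_k=\nu_k$, and apply Proposition~\ref{prop:track}(b).

(b) Let $f:\bbN_+\to\bbN_+$ be a computable injection with undecidable range. Let $\mu_k$ put mass $1/f(k)$ at $1$ and the rest at $0$. Since $f(k)\to\infty$, Proposition~\ref{prop:track}(a) gives $X^{\varphi,h}\to0$ in probability. Testing part (b) of that proposition against the function $(2x-1)^+$ gives
\[
\bbP\{X^{\varphi,h_k}>\tfrac12\}\ge1/f(k)-O(2^{-\gamma k}).
\]
Suppose that $\bbP\{X^{\varphi,h}>\frac12\}=O(g(h))$ for a computable $g\downarrow0$. Since $h_k\ge k$, there is an integer $C$ with $1/f(k)\le C(g(k)+2^{-\gamma k})$ for all large $k$. Given $j$, we could then compute a point beyond which $f(k)>j$, and so decide whether $j$ is in the range of $f$. This is a contradiction.

(c) The law of the observable under an optimal policy is a mixture of its laws under deterministic history-dependent optimal policies. For each $h$, the latter form a finite set $\mathcal M_h$ of rational laws, which can be computed. Choosing the worst policy for each $h$ shows that the property in question holds if and only if, for some constant $x$,
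\[
\max_{\nu\in\mathcal M_h}\int|u-x|\,\nu(du)\to0 .
\]
By the Cauchy criterion, this is equivalent to
\[
\forall j\ \exists h_0\ \forall h,h'\ge h_0:\qquad\max_{\nu\in\mathcal M_h,\ \nu'\in\mathcal M_{h'}}\iint|u-u'|\,\nu(du)\,\nu'(du')\le1/j .
\]
So the problem is in $\Pi^0_3$.

Every $\Pi^0_3$ set can be written as $\{e:\text{for each }j\in\bbN_+,\ \mathcal R(e,j,k)\text{ holds for only finitely many }k\}$, with $\mathcal R$ decidable \cite{Soa87}. Given $e$, put $x_{2k}=0$. Put $x_{2k-1}=1/j$ for the least $j\in[k]$ with $\mathcal R(e,j,k)$, and $x_{2k-1}=0$ if there is no such $j$. Let $\mu_k$ be the point mass at $x_k$, and compute the RMAB of Proposition~\ref{prop:track}.

If $e$ is in the set, then $x_k\to0$, so $X^{\varphi,h}\to0$ in probability for every optimal family. Otherwise there is a $j$ with $x_k\ge1/j$ infinitely often, while $x_{2k}=0$. By Proposition~\ref{prop:track}(b), $X^{\varphi,h}$ then has no limit in law for any optimal family. This is a many-one reduction, so the problem is $\Pi^0_3$-hard.
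\end{proof}

\end{document}
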